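# LOWER BOUNDS AND EXACT RATES FOR HAZARD ESTIMATION WITH MISSING CENSORING INDICATORS: FLAT AND CURVED MISSINGNESS MECHANISMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a positive conditional hazard rate, with Hölder regularity $\alpha_1$ in a $d$-dimensional covariate and $\alpha_2$ in time, when censoring indicators are missing at random. Follow-up is bounded, and the laws of the covariate and of the censoring time obey boundedness conditions only. Brunel, Comte and Guilloux noticed that complete cases suffice if the probability $\pi(x,t)$ of observing the indicator is free of $t$. We determine how far this extends. If the functions $\pi(x,\cdot)$ lie on a known line with nonvanishing direction, the complete-data rate $r_n$ is attained with no regularity of $\pi$ in $x$. If they range over three affinely independent smooth functions, not all equal on the estimation interval, no estimator is uniformly consistent. If they lie on a known increasing and everywhere curved one-parameter family, with a $\gamma$-Hölder parameter, $0<\gamma\le1$, the minimax mean integrated squared error (MISE) has exact order $r_n+n^{-4/(2+d/\alpha_1+d/(2\gamma))}$. For a logistic mechanism with such an intercept and an unknown time slope, it has exact order $r_n+n^{-4\gamma/(2\gamma+d)}$.

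**Keywords:** Missing at random - conditional hazard rate - minimax lower bounds - U-statistics.

## 1. Introduction

A lifetime $T$ is right-censored by a time $C$, the two being independent given a covariate $X\in[0,1]^d$. Put $Y=T\wedge C$ and $\delta=\mathbf 1(T\le C)$. The indicator $\delta$ is recorded only when a binary variable $\xi$ equals one, so the data are $n$ independent copies $O_i$ of
$$O=(X,Y,\xi,\xi\delta).$$
Indicators are missing at random: $\xi$ and $\delta$ are independent given $(X,Y)$. We write $\pi(x,t)=\mathbb P(\xi=1|X=x,Y=t)$ and call $\pi(x,\cdot)$ the *profile* at $x$.

The target is the hazard rate $\lambda(x,t)$ of $T$ given $X=x$, for $t\in[0,1]$. With complete data and regularity $(\alpha_1,\alpha_2)$, the benchmark for the MISE is
$$r_n=n^{-2/(2+d/\alpha_1+1/\alpha_2)},$$
see Comte *et al.* (2011).

Much of the work on missing indicators concerns survival functions, as in van der Laan and McKeague (1998), Subramanian (2006) and Wang and Shen (2008). Brunel, Comte and Guilloux (2013), hereafter BCG, estimate $\lambda$ for $d=1$ by imputation. Their bound adds to $r_n$ the risk of an estimator of $\zeta(x,t)=\mathbb E(\delta|X=x,Y=t)$, and so calls for regularity of the censoring hazard.

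Two of their remarks point in another direction. Remark 2 observes that a complete-case contrast is valid when $\pi$ is free of $t$, in which case no nuisance function has to be estimated. Remark 1 writes down a contrast based on an estimator of $\pi$, and sets it aside.

We ask which restrictions on the profiles can replace regularity of the censoring law. Under the assumptions of Section 2.1, and with $0<\gamma\le1$, we obtain the following.

| Smooth profiles, bounded away from 0 | Dependence on $x$ | Order of the minimax MISE |
|---|---|---|
| Known line, nonvanishing direction | arbitrary | $r_n$ |
| Three affinely independent functions, not all equal on $[0,1]$ | arbitrary | $1$ |
| Known curve $\Psi(\theta(x),\cdot)$ satisfying **(C)** below | $\theta$ is $\gamma$-Hölder | $r_n+n^{-4/(2+d/\alpha_1+d/(2\gamma))}$ |
| $\operatorname{logit}\pi=\theta(x)+\sigma t$, $\sigma$ unknown | $\theta$ is $\gamma$-Hölder | $r_n+n^{-4\gamma/(2\gamma+d)}$ |

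The closest minimax results concern other models. For conditional treatment effects of regularity $\alpha$, Kennedy *et al.* (2024) and Liu and Neykov (2026) find, under conditions on the design, a term $n^{-4/(2+d/\alpha+d/\beta)}$, where $\beta$ is the sum of the two nuisance regularities. In our model this sum is $\gamma+0$. Yet on a curve $\gamma$ counts twice, and on a line it plays no role. The reason is that one individual is at risk over a whole interval, and the single bit $\xi_i$ carries information on the profile over that interval.

For $d=1$, the second term in the third row is the one found by Shen *et al.* (2020) for a variance function. We borrow from them the use of squared differences within close pairs. Here the two members of a pair may have unrelated censoring laws, and a suitable squared difference has to be constructed.

Our inconsistency proof uses random labels in the manner of Robins and Ritov (1997). The other lower bounds compare mixtures that agree for one observation, as in Robins *et al.* (2009) and Kennedy *et al.* (2024). For such bounds under a uniform design, see also Aronow and Lopatto (2026) and Hou and Li (2026).

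Section 2 defines the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2. Definition of the estimators

### 2.1. Assumptions and spaces

Let $A=[0,1]^d\times[0,1]$, and let $\|\cdot\|$ be the norm of $\mathbb L^2(A)$. Write $S(x,t)=\mathbb P(Y\ge t|X=x)$, and let $q(x,\cdot)$ be the conditional density of $Y$. Fix $L\ge8$ and $\alpha_1,\alpha_2>0$. We always assume:

- **(A1)** The density $f_X$ of $X$ satisfies $1/L\le f_X\le L$.
- **(A2)** $C\le2$, $S(x,1)\ge1/L$ for all $x$, and $q\le L$ on $A$.
- **(A3)** $\lambda$ belongs to the set $\Lambda$ of functions $l\ge1/L$ on $A$ such that $\|l(\cdot,t)\|_{C^{\alpha_1}}\le L$ and $\|l(x,\cdot)\|_{C^{\alpha_2}}\le L$ for all $t$ and $x$.

The $C^a$ norm bounds the derivatives up to order $\lceil a\rceil-1$ and the Hölder constant, of exponent $a-\lceil a\rceil+1$, of the highest ones. As in BCG, $(Y,\xi)$ is recorded for every individual. Our models for $\pi$ hold on the whole follow-up interval $[0,2]$.

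For a set $\mathcal M$ of functions $\pi$, put
$$\mathcal R_n(\mathcal M)=\inf_{\hat\lambda}\ \sup\ \mathbb E\|\hat\lambda-\lambda\|^2,$$
where the supremum is over all laws satisfying **(A1)**-**(A3)** with $\pi\in\mathcal M$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model. Distances in $\mathbb R^d$ are in the maximum norm. Splitting the sample does not affect rates, so we freely use up to three independent samples of size $n$.

Fix an integer $r\ge\alpha_1\vee\alpha_2$. Let $\Pi$ be the orthogonal projection, acting on $x$, onto piecewise polynomials of degree at most $r$ on the dyadic cubes of side $h$. Let $P_k$ be the analogous projection, acting on $t$, for dyadic intervals of length $2^{-k}$. These projections commute and are uniformly bounded in supremum norm. By Taylor's formula,
$$\|l-\Pi l\|_\infty\lesssim h^{\alpha_1},\qquad\|l-P_kl\|_\infty\lesssim2^{-k\alpha_2}\qquad(l\in\Lambda).\tag{1}$$
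Set $\mathcal S=\Pi\mathbb L^2(A)$, $\mathcal S_k=P_k\mathcal S$ and $\mathcal B=\{l\in\mathcal S:\|l\|_\infty\le C_0\}$. The constant $C_0$ is chosen so that $\mathcal B$ contains $\Pi\Lambda$ and every $P_k\Pi\Lambda$.

### 2.2. Choice of the contrast

Let $R(t)=\mathbf 1(Y\ge t)$, and let $N$ be the measure on $[0,1]$ with mass $\xi\delta\mathbf 1(Y\le1)$ at $Y$. The two independence assumptions give
$$\mathbb E(N(dt)|X=x)=(\pi\lambda S)(x,t)\,dt.\tag{2}$$
We take up the contrast of BCG's Remark 1, but let each individual estimate its own profile:
$$\Gamma_n(l)=\frac1n\sum_{i=1}^n\int_0^1l^2(X_i,t)\tilde\pi(O_i,t)R_i(t)\,dt-\frac2n\sum_{i=1}^n\int l(X_i,t)N_i(dt).\tag{3}$$
If $\pi(x,t)=v_0(t)+\theta(x)v_1(t)$, the choice
$$\tilde\pi(O,t)=v_0(t)+v_1(t)\frac{\xi-v_0(Y)}{v_1(Y)}\tag{4}$$
has conditional mean $\pi(X,t)$ given $(X,Y)$. For $v_0=0$ and $v_1=1$, this gives the complete-case contrast.

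### 2.3. The curved case

Let $\Theta$ be a compact interval with nonempty interior, and let $0<\gamma\le1$. Let $\mathcal M(\Psi,\gamma)$ consist of the functions $\pi(x,t)=\Psi(\theta(x),t)$ with
$$\theta:[0,1]^d\to\Theta,\qquad|\theta(x)-\theta(x')|\le L|x-x'|^\gamma.\tag{5}$$
Dots denote derivatives in $\theta$. We call $\Psi$ *regular* if it is $C^\infty$ near $\Theta\times[0,2]$, with $0<\Psi<1$ and $\dot\Psi>0$. The curvature assumption is:

- **(C)** $\Psi$ is known and regular, and $\partial_t(\ddot\Psi/\dot\Psi)$ does not vanish on $\Theta\times[0,2]$.

It holds for $\operatorname{logit}\Psi=\theta+\sigma t$ with known $\sigma\ne0$. It also holds for $\Psi=1-e^{-\theta(3-t)}$ with $\Theta\subset(0,\infty)$. The latter describes a status adjudicated after an unrecorded exponential delay, in a database that closes at time 3.

*Pilot estimator.* Use a separate sample and dyadic cubes $Q$ of side $h_0\asymp n^{-1/(2\gamma+d)}$. On $Q$, let $\hat\theta$ be a minimizer over $u\in\Theta$ of $|\hat J_Q(u)|$, where
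$$\hat J_Q(u)=\frac1{nh_0^d}\sum_i\mathbf 1(X_i\in Q)\{\xi_i-\Psi(u,Y_i)\}.$$

*Three measures for each individual.* With $u=\hat\theta(X)$, apply (4) to the tangent line:
$$Z=\frac{\xi-\Psi(u,Y)}{\dot\Psi(u,Y)},\qquad\tilde\pi(O,t)=\Psi(u,t)+\dot\Psi(u,t)Z.\tag{6}$$
For $j=2,3$, put $\kappa_j(t)=\partial_\theta^j\Psi(u,t)/\{j!\,\dot\Psi(u,t)\}$ and $a_j(t,y)=\kappa_j(t)-\kappa_j(y)$. Put also $a_*(t,y)=a_2(t,y)\kappa_2(y)$. For a candidate $l$, define on $[0,1]$
$$\begin{aligned}
M_2^l(dt)&=\{N(dt)-l(X,t)\tilde\pi(O,t)R(t)\,dt\}/\dot\Psi(u,t),\\
M_1^l(dt)&=l(X,t)R(t)\,a_2(t,Y)Z\,dt,\\
M_0^l(dt)&=l(X,t)R(t)\{a_2(t,Y)+(2a_*-a_3)(t,Y)Z\}\,dt.
\end{aligned}$$
When $l=\lambda$, their conditional means are, to leading order, a common factor times $(\theta-u)^2$, $\theta-u$ and $1$. This factor depends on the individual's censoring law. We therefore form
$$H_{ij}^l=M_{2,i}^l\otimes M_{0,j}^l-2M_{1,i}^l\otimes M_{1,j}^l+M_{0,i}^l\otimes M_{2,j}^l,$$
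whose leading term is a multiple of $\{\theta(X_i)-\theta(X_j)\}^2$, whatever the two censoring laws are.

*Tuning.* Put
$$\gamma_*=\frac d{4+2d/\alpha_1+4/\alpha_2},\qquad\Delta=n^{-2/(2+d/\alpha_1+d/(2\gamma))}.$$
Then $\Delta^2\ge r_n$ exactly when $\gamma\le\gamma_*$. If $\gamma>\gamma_*$, we run the procedure with $\gamma_*$ in place of $\gamma$. Choose an integer $K$, and numbers $h$, $\ell_k$ that are powers of $1/2$, with
$$h^{\alpha_1}\asymp2^{-K\alpha_2}\asymp\Delta,\qquad\ell_k^d\asymp\min\{4^k\Delta^{d/(2\gamma)},1/n\}.\tag{7}$$
Thus higher time frequencies use more distant pairs.

Let $w=\varepsilon^{-1}\mathbf 1_{[0,\varepsilon]}$ with $\varepsilon=2^{-k_1}$. Let $D_{k_0}=P_{k_0}$, and $D_k=P_k-P_{k-1}$ for $k>k_0$. The integers $k_1<k_0$ are constants fixed in the proof.

*The estimator.* Write $x\sim_\ell x'$ if $x$ and $x'$ lie in the same dyadic cube of side $\ell$. Define $F_k^l\in\mathcal S_k$ by
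$$\langle F_k^l,\phi\rangle=\frac1{n(n-1)\ell_k^d}\sum_{i\ne j}\mathbf 1(X_i\sim_{\ell_k}X_j)\iint\phi(X_i,t)w(t')H_{ij}^l(dt,dt'),\qquad\phi\in\mathcal S_k.$$
Let $\Lambda_n\subset\Lambda$ be a finite $\Delta$-net of $\Lambda$ in supremum norm. We set
$$\hat\lambda\in\mathop{\rm argmin}_{l\in\Pi\Lambda_n}\Gamma_n^*(l),\qquad\Gamma_n^*(l)=\Big(\sum_{k=k_0}^K\|D_kF_k^l\|^2\Big)^{1/2}.\tag{8}$$

## 3. Results

### 3.1. Mechanisms with no regularity in the covariate

Let $V$ be a known nonempty set of $C^\infty$ functions from $[0,2]$ to $[\pi_{\min},1)$, where $\pi_{\min}>0$. Let $\mathcal M(V)$ be the set of all measurable $\pi$ whose profiles belong to $V$.

**Theorem 1.** *Assume* **(A1)**-**(A3)**.

*(a) If $V\subset\{v_0+\theta v_1:\theta\in\mathbb R\}$, with $v_0,v_1$ continuous and $v_1$ nowhere zero, then $\mathcal R_n(\mathcal M(V))\asymp r_n$.*

*(b) If $V$ contains three affinely independent functions that do not all coincide on $[0,1]$, then $\inf_n\mathcal R_n(\mathcal M(V))>0$.*

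**Corollary 1.** *Let $\Psi$ be regular and $V=\{\Psi(\theta,\cdot):\theta\in\Theta\}$. If $\ddot\Psi/\dot\Psi$ is free of $t$, then $\mathcal R_n(\mathcal M(V))\asymp r_n$. Otherwise no estimator is uniformly consistent.*

Indeed, $\ddot\Psi/\dot\Psi$ is free of $t$ exactly when $\dot\Psi$ is a function of $\theta$ times a positive function of $t$. This holds exactly when $V$ lies on a line. Moreover, distinct members of $V$ differ at every $t$.

### 3.2. Main theorem

**Theorem 2.** *Under* **(A1)**-**(A3)** *and* **(C)**, *for every $d\ge1$ and $0<\gamma\le1$,*
$$\mathcal R_n(\mathcal M(\Psi,\gamma))\asymp n^{-\frac2{2+d/\alpha_1+1/\alpha_2}}+n^{-\frac4{2+d/\alpha_1+d/(2\gamma)}}.$$
*The estimator (8) attains this rate. The lower bound holds even if $X$ is known to be uniform.*

The complete-data rate is therefore attainable if and only if $\gamma\ge\gamma_*$. For a real covariate, $\gamma\ge1/4$ always suffices, however irregular the censoring law is. Below the threshold, the rate does not depend on $\alpha_2$.

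### 3.3. Consequence for logistic mechanisms

The simulations of BCG use a mechanism that is logistic in $(x,t)$. Let $\mathcal M_{\rm logit}(\gamma)$ consist of the functions with $\operatorname{logit}\pi(x,t)=\theta(x)+\sigma t$, where $\theta$ satisfies (5) and $\sigma\in[-L,L]$ is unknown.

**Theorem 3.** *Under* **(A1)**-**(A3)**, *for every $d\ge1$ and $0<\gamma\le1$,*
$$\mathcal R_n(\mathcal M_{\rm logit}(\gamma))\asymp r_n+n^{-4\gamma/(2\gamma+d)}.$$

The logistic model thus has three different rates, according to whether the slope is known to be zero, known and nonzero, or unknown. In the last case the threshold for $r_n$ rises to $\gamma=d/(2+2d/\alpha_1+2/\alpha_2)$.

**Remark 1.** Our estimators use the regularity indices, and we make no claim of adaptivity. The estimator (8) is meant to show that the lower bound is sharp, and we do not study its computation.

## 4. Proofs

Throughout, $n$ is large enough.

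### 4.1. Proof of Theorem 1

Call a family of random measures on $[0,1]$ *admissible* if it has the form
$$G^l(dt)=\chi_0(O)N(dt)+l(X,t)\chi_1(O,t)\,dt,\qquad|\chi_0|+|\chi_1|\lesssim1.$$
Given the pilot, $M_0^l$, $M_1^l$ and $M_2^l$ are admissible. The next lemma is proved in Section 4.5.

**Lemma 1.** *Let $G$ and $\tilde G$ be admissible, and let $\ell\le h$ be a power of $1/2$. Define $U_1^l,U_2^l\in\mathcal S_k$ by*
$$\langle U_1^l,\phi\rangle=\frac1n\sum_i\int\phi(X_i,\cdot)\,dG_i^l,$$
$$\langle U_2^l,\phi\rangle=\frac1{n(n-1)\ell^d}\sum_{i\ne j}\mathbf 1(X_i\sim_\ell X_j)\int\phi(X_i,\cdot)\,dG_i^l\int w\,d\tilde G_j^l.$$
*Let $\bar U_1^l$, $\bar U_2^l$ be their means for fixed $l$. Then*
$$\mathbb E\sup_{l\in\mathcal B}\|U_1^l-\bar U_1^l\|^2\lesssim\frac{2^k}{nh^d},\qquad\mathbb E\sup_{l\in\mathcal B}\|U_2^l-\bar U_2^l\|^2\lesssim\frac{2^k}{h^d}\Big(\frac1n+\frac1{n^2\ell^d}\Big).$$

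**Proposition 1.** *Suppose that $\pi\gtrsim1$, $|\tilde\pi|\lesssim1$, and*
$$|\mathbb E(\tilde\pi(O,t)|X,Y)-\pi(X,t)|\le e(X)\qquad(t\le1).$$
*Take $h^{2\alpha_1}\asymp2^{-2K\alpha_2}\asymp r_n$. A minimizer $\hat\lambda$ of (3) over $\mathcal B\cap\mathcal S_K$ satisfies $\mathbb E\|\hat\lambda-\lambda\|^2\lesssim r_n+\|e\|^2$.*

*Proof.* Put $l_0=P_K\Pi\lambda$, $\phi=\hat\lambda-l_0$ and $l=l_0+\phi/2\in\mathcal B$. Take $G^l=N-l\tilde\pi R\,dt$. Then
$$0\le\Gamma_n(l_0)-\Gamma_n(\hat\lambda)=2\langle U_1^l,\phi\rangle.$$
By (2),
$$\langle\bar U_1^l,\phi\rangle=\int_A\phi\,(\lambda-l_0-\phi/2)\,\pi Sf_X+O(\|\phi\|\|e\|).$$
Since $\pi Sf_X\asymp1$ on $A$, we get $\|\phi\|\lesssim\|\lambda-l_0\|+\|e\|+\|U_1^l-\bar U_1^l\|$. We conclude by (1) and Lemma 1, as $2^K/(nh^d)\asymp r_n$. □

With the choice (4) we have $e=0$. This proves the upper bound in (a).

*Laws used in the lower bounds.* We always take $X$ uniform. Given $X=x$, we specify a profile $\pi$, a positive density $q$ on $[0,2]$ with survival function $S$, and a bounded hazard $0\le\lambda\le q/S$. We give $C$ the hazard $q/S-\lambda$. Then $C\le2$ and $Y$ has density $q$. The density of $(Y,\xi,\xi\delta)$ at $(t,0,0)$, $(t,1,0)$ and $(t,1,1)$ is, respectively,
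$$q-\pi q,\qquad\pi q-\pi\lambda S,\qquad\pi\lambda S.\tag{9}$$
It is linear in $(q,\pi q,\pi\lambda S)$. Our reference point is $q_*=1/2$, $S_*(t)=1-t/2$, $\lambda_*=1/4$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. For $\omega\in\{0,1\}^J$, let $\mathbb P_\omega$ be a mixture of sample laws from the model, all with the same hazard $\lambda_\omega$. Suppose there are $J$ disjoint subsets of $A$ such that, on the $j$th, $\lambda_\omega$ depends only on $\omega_j$ and its two versions are at squared distance at least $a$. Suppose also that the squared Hellinger distance between neighbouring $\mathbb P_\omega$ is at most 1. Then the minimax risk is $\gtrsim Ja$.

*The bound $r_n$.* Keep $q=q_*$ and one fixed profile. Cut $A$ into boxes with sides of order $r_n^{1/(2\alpha_1)}$ in $x$ and $r_n^{1/(2\alpha_2)}$ in $t$. On the $j$th box, add to $\lambda_*$ a rescaled smooth bump of height $c\,\omega_j\sqrt{r_n}$. For small $c$, the assumptions hold. By (9), the squared Hellinger distance between neighbours is
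$$\lesssim nc^2r_n^{1+d/(2\alpha_1)+1/(2\alpha_2)}=c^2.$$
Hence $\mathcal R_n\gtrsim r_n$ in all three theorems.

*Proof of (b).* Let $v(t)\in\mathbb R^3$ collect the three profiles, and put $\mathbf e=(1,1,1)$. Affine independence means that $\mathbf e$ and the vectors $v(t)$ span $\mathbb R^3$. Moreover, $v(t)\notin\mathbb R\mathbf e$ for some $t\in(0,1)$. So there are $t_0\in(0,1)$ and $y_0\in(t_0,2)$ with $\det(v(t_0),\mathbf e,v(y_0))\ne0$.

Let $b\ge0$ be a smooth bump supported in a small neighbourhood of $y_0$. For small $\eta$, define the joint density of a label $U\in\{1,2,3\}$ and of $Y$ as the vector
$$\mathbf q_\eta(t)=\mathbf e/6+\eta\,b(t)\,\mathbf e\times v(t),\qquad\text{and put}\quad\mathbf S_\eta(t)=\int_t^2\mathbf q_\eta.$$
Neither $\mathbf e\cdot\mathbf q_\eta$ nor $v\cdot\mathbf q_\eta$ depends on $\eta$. Set
$$\lambda_\eta=\lambda_*\,\frac{v\cdot\mathbf S_0}{v\cdot\mathbf S_\eta}.$$
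Given $U=k$, use the $k$th profile, the conditional density of $Y$, and the hazard $\lambda_\eta$. The average of (9) over $U$ is then free of $\eta$.

The function $\lambda_\eta$ equals $\lambda_*$ near $t=2$, and tends to $\lambda_*$ with all its derivatives as $\eta\to0$. The hazard of $Y$ given $U$ is $(1+O(\eta))/(2-t)>\lambda_\eta$. So all assumptions hold for a small fixed $\eta>0$. Finally,
$$v(t_0)\cdot(\mathbf S_\eta-\mathbf S_0)(t_0)=\eta\int b(y)\det(v(t_0),\mathbf e,v(y))\,dy\ne0,$$
so that $\|\lambda_\eta-\lambda_*\|>0$.

Split $[0,1]^d$ into $J$ sets of equal volume, and give them independent labels distributed as $U$. This defines one prior on the model for $\eta$ and one for $0$. Outside an event of probability at most $n^2/J$, the $X_i$ fall in different sets. Given such a design, the two mixtures coincide. Letting $J\to\infty$ gives $\mathcal R_n\ge\|\lambda_\eta-\lambda_*\|^2/4$ for every $n$. □

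### 4.2. Proof of the upper bound in Theorem 2

The classes (5) are nested, so we may assume $\gamma\le\gamma_*$. We must show that the risk is $\lesssim\Delta^2$. Put $s=\alpha_2\wedge1$. From (7) and $\gamma\le\gamma_*$,
$$\frac{4\gamma}d<s,\qquad\frac{2^K}{nh^d}\lesssim\Delta^2,\qquad\max_k\frac{\ell_k}{h\wedge h_0}\to0.\tag{10}$$
The next lemma, proved in Section 4.5, allows for a misspecification that will be needed for Theorem 3.

**Lemma 2.** *Let $\Psi$ be regular, let $\theta$ satisfy (5), and suppose that $|\pi(x,t)-\Psi(\theta(x),t)|\le\epsilon_0$ everywhere. For every fixed $m\ge2$ and every pilot cube $Q$,*
$$\mathbb E\sup_Q|\hat\theta-\theta|^m\lesssim(h_0^\gamma+\epsilon_0)^m.$$

Here $\epsilon_0=0$, and $h_0^\gamma/\Delta^{1/4}$ is bounded by a negative power of $n$. Markov's inequality with large $m$ and a union bound give $\|\hat\theta-\theta\|_\infty\le\Delta^{1/4}$ with probability $1-O(1/n)$. Since $\hat\lambda$ is bounded, we may condition on a pilot with this property. All bounds below are uniform in such pilots and in $l\in\Pi\Lambda$.

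*Step 1: the mean of $F_k^l$.* Fix $x$, and put $u=\hat\theta(x)$, $\vartheta=\theta(x)-u$,
$$g(t)=\frac{\pi(x,t)-\Psi(u,t)}{\dot\Psi(u,t)},\qquad p(x,t)=\frac{\pi(x,t)S(x,t)}{\dot\Psi(u,t)}.$$
Then $\mathbb E(Z|X=x,Y)=g(Y)$. Define functions of $(t,y)$ by
$$m_2=g(t)-g(y),\qquad m_1=a_2\,g(y),\qquad m_0=a_2+(2a_*-a_3)g(y),$$
and put $\mu_j(x,t)=\int_t^2m_j(t,y)q(x,y)\,dy$. By (2), the conditional means of $M_2^l$, $M_1^l$, $M_0^l$ given $X=x$ have densities
$$(\lambda-l)p+l\mu_2,\qquad l\mu_1,\qquad l\mu_0.$$

Let $\rho_k(x,x')=\ell_k^{-d}\mathbf 1(x\sim_{\ell_k}x')f_X(x)f_X(x')$. This kernel is symmetric, with marginals in $[L^{-2},L^2]$. In the rest of this subsection, a prime denotes evaluation at $(x',t',y')$. Put
$$B=l\mu_0,\qquad\Omega=\mu_2\mu_0'-2\mu_1\mu_1'+\mu_0\mu_2'.$$
Independence of the individuals gives
$$\mathbb EF_k^l=P_k\{\Pi\beta_k-\mathcal T_k(l-\lambda)\},\tag{11}$$
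where $\beta_k(x,t)=\iint\rho_k\,w'\,l\,l'\,\Omega\,dt'dx'$ and $\mathcal T_k=\Pi(\mathcal G_k+\mathcal J_k)$, with
$$\mathcal G_k\nu=\nu p\iint\rho_k\,w'B'\,dt'dx',\qquad\mathcal J_k\nu=B\iint\rho_k\,w'p'\nu'\,dt'dx'.$$

*Step 2: the bias.* Taylor's formula gives $g=\vartheta+\kappa_2\vartheta^2+\kappa_3\vartheta^3+O(\vartheta^4)$. Hence
$$\begin{aligned}
m_2&=a_2\vartheta^2+a_3\vartheta^3+O(\vartheta^4),\\
m_1&=a_2\vartheta+a_*\vartheta^2+O(|\vartheta|^3),\\
m_0&=a_2+(2a_*-a_3)\vartheta+O(\vartheta^2).
\end{aligned}$$
The $t$-derivatives of the remainders obey the same bounds. Multiplying out,
$$\begin{aligned}
m_2m_0'-2m_1m_1'+m_0m_2'={}&a_2a_2'(\vartheta-\vartheta')^2\\
&+(\vartheta-\vartheta')\big[(\vartheta+\vartheta')(a_3a_2'\vartheta-a_2a_3'\vartheta')+2\vartheta\vartheta'(a_2a_*'-a_*a_2')\big]+O(\Delta).
\end{aligned}$$
The correction term in $M_0^l$ was chosen to make the cubic part divisible by $\vartheta-\vartheta'$.

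If $x\sim_{\ell_k}x'$, the two points share their pilot value by (10), so $|\vartheta-\vartheta'|\le L\ell_k^\gamma$. The square bracket is $O(\Delta^{1/2})$. The whole expression and its $t$-derivative are therefore
$$O(\ell_k^{2\gamma}+\Delta)=O(2^{4\gamma k/d}\Delta).$$

We obtain $\Omega$ by integrating this expression against $qq'$ over $y\ge t$, $y'\ge t'$. Since $q\le L$ on $A$, the same bound holds for $\Omega$ and for its Lipschitz constant in $t\in[0,1]$. The function $l$ is uniformly $s$-Hölder in $t$. So $\beta_k$ has $s$-Hölder norm $O(2^{4\gamma k/d}\Delta)$ in $t$. For any fixed $k_0$, (10) now gives
$$\sum_{k=k_0}^K\|D_k\Pi\beta_k\|^2\lesssim\Delta^2\sum_k2^{-2k(s-4\gamma/d)}\lesssim\Delta^2.\tag{12}$$

*Step 3: the stochastic error.* Put $\mathcal E^2=\sum_k\sup_{l\in\mathcal B}\|F_k^l-\mathbb EF_k^l\|^2$. By (7), $n^2h^d\Delta^{d/(2\gamma)}\asymp\Delta^{-2}$. Lemma 1 and (10) then give
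$$\mathbb E\mathcal E^2\lesssim\sum_{k\le K}\Big(\frac{2^k}{nh^d}+2^{-k}\Delta^2\Big)\lesssim\Delta^2.\tag{13}$$

*Step 4: inversion.* The following lemma is proved in Section 4.5.

**Lemma 3.** *The integer $k_1$ can be fixed so that, uniformly in $k$ and $l$:*

*(i) $\|\mathcal T_k\nu\|\lesssim\|\nu\|$ for $\nu\in\mathbb L^2(A)$;*

*(ii) $\|\mathcal T_k\nu\|\gtrsim\|\nu\|$ for $\nu\in\mathcal S$;*

*(iii) $P_m\mathcal T_k-\mathcal T_kP_m$ has operator norm $O(2^{-sm})$ for $m\ge k_1$.*

Consider the seminorm $[\nu]_l=(\sum_k\|D_k\mathcal T_k\nu\|^2)^{1/2}$. By (iii), it differs from $(\sum_k\|\mathcal T_kD_k\nu\|^2)^{1/2}$ by at most $C_12^{-sk_0}\|\nu\|$, where $C_1$ is free of $k_0$. Thus $[\nu]_l\lesssim\|\nu\|$ for all $\nu$, and
$$[\nu]_l\ge c\|P_K\nu\|-C_12^{-sk_0}\|\nu\|\qquad(\nu\in\mathcal S).$$
Fix $k_0>k_1$ with $C_12^{-sk_0}\le c/2$. Then $\|\nu\|\lesssim[\nu]_l+\|\nu-P_K\nu\|$ on $\mathcal S$. Taking $\nu=l-\Pi\lambda$ and using (1), we obtain
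$$\|l-\lambda\|\lesssim[l-\lambda]_l+\Delta.$$

By (11) and (12), $|\Gamma_n^*(l)-[l-\lambda]_l|\lesssim\Delta+\mathcal E$ for all $l\in\Pi\Lambda$. Choose $l_0\in\Pi\Lambda_n$ with $\|l_0-\lambda\|\lesssim\Delta$. Then
$$\|\hat\lambda-\lambda\|\lesssim\Gamma_n^*(\hat\lambda)+\Delta+\mathcal E\le\Gamma_n^*(l_0)+\Delta+\mathcal E\lesssim\Delta+\mathcal E.$$
The result follows from (13). □

### 4.3. Proof of the upper bound in Theorem 3

We first estimate $\sigma$ from matched pairs, a device used for partially linear logit models by Honoré and Powell (2005). Take $\ell\asymp n^{-2/(2\gamma+d)}$, a power of $1/2$. Let $\hat\sigma$ minimize $|\hat J|$ over $[-L,L]$, where
$$\hat J(z)=\frac1{n(n-1)\ell^d}\sum_{i\ne j}\mathbf 1(X_i\sim_\ell X_j)(Y_i-Y_j)\,\xi_i(1-\xi_j)e^{-zY_i}.$$
Write $\pi_i=\pi(X_i,Y_i)$. By symmetry, $J(z)=\mathbb E\hat J(z)$ equals
$$\frac1{2\ell^d}\mathbb E\Big[\mathbf 1(X_1\sim_\ell X_2)(1-\pi_1)(1-\pi_2)(Y_1-Y_2)\big\{e^{\theta(X_1)+(\sigma-z)Y_1}-e^{\theta(X_2)+(\sigma-z)Y_2}\big\}\Big].$$
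Replacing $\theta(X_2)$ by $\theta(X_1)$ costs $O(\ell^\gamma)$. By the mean value theorem, what remains is $\sigma-z$ times a positive factor of order one. Here we use $\operatorname{Var}(Y|X)\gtrsim1$, which holds because $q\ge\lambda S\ge L^{-2}$ on $A$. Hence
$$|\hat\sigma-\sigma|\lesssim\ell^\gamma+\sup|\hat J-J|.$$

On a fixed interval, $\sup|f|\lesssim\int(|f|+|\partial f|)$. Apply the variance bound (17) below, with $\varphi=1$, to $\hat J$ and to its derivative. This gives
$$\mathbb E(\hat\sigma-\sigma)^2\lesssim\ell^{2\gamma}+\frac1n+\frac1{n^2\ell^d}\lesssim\frac1n+n^{-4\gamma/(2\gamma+d)}.$$

On a second sample, compute $\hat\theta$ with $\operatorname{logit}\Psi(u,t)=u+\hat\sigma t$. Lemma 2 applies with $\epsilon_0\lesssim|\hat\sigma-\sigma|$, uniformly in $\hat\sigma$. On a third sample, minimize (3) with the choice (6). By Taylor's formula, Proposition 1 applies with
$$e(x)\lesssim|\hat\sigma-\sigma|+\{\hat\theta(x)-\theta(x)\}^2.$$
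Lemma 2 with $m=4$ gives $\mathbb E\|e\|^2\lesssim n^{-1}+n^{-4\gamma/(2\gamma+d)}$. □

### 4.4. Proof of the lower bounds in Theorems 2 and 3

The term $r_n$ was obtained in Section 4.1. It dominates unless $\gamma<\gamma_*$ in Theorem 2, or $2\gamma<d$ in Theorem 3. We assume these inequalities and treat both theorems together.

*Step 1: a perturbation invisible in one observation.* Fix $\theta_0$ in the interior of $\Theta$. Let $W$ be the cosine of a uniform angle, so that $\mathbb EW=0$ and $\mathbb EW^2=1/2$. For small $\eta$ and bounded $z$, define a random profile, an integer $j$ and a function $\kappa$ as follows.

- For Theorem 2: $\pi_{\eta,z}(t)=\Psi(\theta_0+\eta W+\eta^2z,t)$, $j=2$, and $\kappa(t)=\ddot\Psi(\theta_0,t)/\{2\dot\Psi(\theta_0,t)\}$.
- For Theorem 3: $\operatorname{logit}\pi_{\eta,z}(t)=\theta_0+\eta(W+z+t/20)$, $j=1$, and $\kappa(t)=t/10$.

In both cases $\kappa$ is strictly monotone. Let $\pi_*$ be the profile at $\eta=0$, and $\dot\pi_*>0$ its derivative in $\theta_0$. Taylor's formula gives
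$$\mathbb E(W\pi_{\eta,z})=\tfrac12\eta\,\dot\pi_*+O(\eta^2),\qquad\mathbb E\pi_{\eta,z}-\pi_*=\tfrac12\eta^j\,\dot\pi_*(2z+\kappa)+O(|\eta|^{j+1}).$$
Consequently
$$\frac{\pi_*-\mathbb E\pi_{\eta,z}}{\mathbb E(W\pi_{\eta,z})}=\eta^{j-1}\psi(\eta,z,t),$$
where $\psi$ is smooth, including at $\eta=0$, and $\psi(0,z,t)=-2z-\kappa(t)$. The implicit function theorem provides a smooth $z(\eta)$ with $\int_0^2\psi(\eta,z(\eta),t)\,dt=0$.

Write $\pi_\eta=\pi_{\eta,z(\eta)}$ and $c_\eta(t)=\eta^{j-1}\psi(\eta,z(\eta),t)$. For a function $f$, let $\bar f(t)=\int_0^1f(t+a(2-t))\,da$ be its mean over $[t,2]$. Set
$$q_\eta=q_*(1+Wc_\eta),\qquad S_\eta=S_*(1+W\bar c_\eta),\qquad\lambda_\eta=\frac{\lambda_*\pi_*}{\pi_*+(\bar c_\eta-c_\eta)\mathbb E(W\pi_\eta)}.$$
For small $\eta$ we have $|c_\eta|\le1/8$, because $c_0=0$ if $j=2$ and $c_0=(1-t)/10$ if $j=1$. So, for each value of $W$, $q_\eta$ is a density with survival function $S_\eta$. It satisfies **(A2)**, and $q_\eta/S_\eta\ge7/18>\lambda_\eta$.

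The hazard $\lambda_\eta$ does not depend on $W$. It satisfies
$$\lambda_\eta(t)=\lambda_*+\eta^j\,\Xi(\eta,t),\qquad\Xi(0,\cdot)=\frac{\lambda_*\dot\pi_*}{2\pi_*}(\bar\kappa-\kappa),\tag{14}$$
with $\Xi$ smooth. Since $\kappa$ is strictly monotone, $|\Xi|\asymp1$ for $t\in[0,1]$ and small $\eta$.

The definitions give, exactly,
$$\mathbb Eq_\eta=q_*,\qquad\mathbb E(\pi_\eta q_\eta)=\pi_*q_*,\qquad\mathbb E(\pi_\eta\lambda_\eta S_\eta)=\pi_*\lambda_*S_*.$$
Let $f_{\eta,W}$ and $f_*$ be the densities (9) for the perturbed and the reference parameters. Then $\mathbb Ef_{\eta,W}=f_*$. On each of the three branches of (9), the ratio $f_{\eta,W}/f_*$ is a smooth function of $(\eta,W,t)$, bounded above and away from zero.

*Step 2: several observations.* Let $W_1,\dots,W_m$ each have the law of $W$, with arbitrary dependence, and let $0\le\eta_i\le\eta$. For a constant $C_2$ and all outcomes $o_1,\dots,o_m$,
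$$\Big|\mathbb E\prod_if_{\eta_i,W_i}(o_i)-\mathbb E\prod_if_{0,W_i}(o_i)\Big|\le C_2^m\eta^j\prod_if_*(o_i).\tag{15}$$
For $j=1$, this follows by changing one factor at a time. For $j=2$, we have $f_{0,W}=f_*$, and $f_{\eta_i,W_i}/f_*-1$ is centred and $O(\eta)$. On expanding the product, the linear terms vanish, and the remaining ones give (15).

The second mixture in (15) is at least $c^m\prod_if_*(o_i)$. Hence the squared Hellinger distance between the two mixtures is at most $C_3^m\eta^{2j}$. For $m=1$ it is zero.

*Step 3: a random field.* Let $\chi$ be a Lipschitz function equal to 1 on $[0,1]^d$ and to 0 outside $(-1,2)^d$. Let $(\Phi_a)_{a\in\mathbb Z^d}$ be independent and uniform on $[0,2\pi]$. Put
$$W(x)=\cos\Big(\sum_a\Phi_a\,\chi(x/\ell-a)\Big).$$
At each $x$ one of the coefficients equals 1, so $W(x)$ has the law of $W$. Every realization has Lipschitz constant $O(1/\ell)$. The restrictions of the field to sets at mutual distance at least $3\ell$ are independent.

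Partition $[0,1]^d$ into cubes $Q=x_Q+h[0,1]^d$, each with its own independent field. Given bits $\omega_Q$, use at $x\in Q$ the density $f_{\eta(x),W(x)}$, where
$$\eta(x)=\eta\,\omega_Q\,b((x-x_Q)/h).$$
With $c$ a small constant, the parameters are as follows.

- For Theorem 2: $h\asymp\Delta^{1/\alpha_1}$, $\ell=\Delta^{1/(2\gamma)}$ and $\eta=c\ell^\gamma$. The function $b$ is a nonzero smooth bump with values in $[0,1]$ and compact support in $(0,1)^d$.
- For Theorem 3: $h=1$, $b\equiv1$, $\ell=n^{-2/(2\gamma+d)}$ and $\eta=c\ell^\gamma$. The slope is then $\omega\eta/20$, which is free of $x$.

The assumed inequalities on $\gamma$ give $\ell\le h$ and $n\ell^d\to0$ in both cases. Also $n^2h^d\ell^d\eta^{2j}\asymp c^{2j}$.

Every realization belongs to the model when $c$ is small. Indeed, $\theta-\theta_0$ has supremum $O(c\ell^\gamma)$ and Lipschitz constant $O(c\ell^{\gamma-1})$, which gives (5). For Theorem 2, (14) shows that $\lambda-\lambda_*$ is a sum of disjoint, uniformly smooth bumps of width $h$ in $x$ and height $O(c^2h^{\alpha_1})$. For Theorem 3, it is $\eta$ times a uniformly smooth function of $t$. So **(A3)** holds. In both cases $\lambda$ depends on $\omega$ and not on the fields.

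*Step 4: distance between neighbours.* Change one bit $\omega_Q$ and condition on the design. Join two design points of $Q$ if their distance is less than $3\ell$. Both mixtures factorize over the connected components, and they agree outside $Q$.

A component with $m$ points contains one of $m^{m-2}$ possible spanning trees. The expected number of such components is therefore at most
$$\binom nm m^{m-2}h^d(6\ell)^{d(m-1)}\le(3n)^mh^d(6\ell)^{d(m-1)}.$$
The squared Hellinger distance is subadditive over products. By Step 2 and $n\ell^d\to0$, its value between the two sample laws is at most
$$\sum_{m\ge2}(3nC_3)^mh^d(6\ell)^{d(m-1)}\eta^{2j}\lesssim n^2h^d\ell^d\eta^{2j}\asymp c^{2j}.\tag{16}$$
Fix $c$ so that (16) is at most 1.

By (14), the two versions of $\lambda$ on $Q\times[0,1]$ are at squared distance $\gtrsim h^d\eta^{2j}$. Assouad's lemma gives $\mathcal R_n\gtrsim\eta^{2j}$. This has order $\Delta^2$ for Theorem 2 and $n^{-4\gamma/(2\gamma+d)}$ for Theorem 3. □

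### 4.5. Proofs of the lemmas

*Proof of Lemma 1.* Suppose that $\int\varphi^2=1$ and $\mathbb E(F(O_1,O_2)^2|X_1,X_2)\lesssim1$. The kernel
$$\ell^{-d}\mathbf 1(X_1\sim_\ell X_2)\varphi(X_1)F(O_1,O_2)$$
has second moment $O(\ell^{-d})$. By **(A1)** and the Cauchy-Schwarz inequality, its conditional means given $O_1$ and given $O_2$ have second moment $O(1)$. By Hoeffding's decomposition, the associated centred U-statistic $\mathcal V$ satisfies
$$\mathbb E\mathcal V^2\lesssim\frac1n+\frac1{n^2\ell^d}.\tag{17}$$

The space $\mathcal S_k$ has an orthonormal basis of $O(2^kh^{-d})$ products $\varphi(x)\psi(t)$, with each $\varphi$ supported in one cube. On this cube, any $l\in\mathcal B$ can be written as $\sum_al_a(t)e_a(x)$. The number of terms is bounded, the $l_a$ and $e_a$ are uniformly bounded, and the $e_a$ do not depend on $l$.

Expand both measures in $U_2^l$. The coefficient $\langle U_2^l-\bar U_2^l,\varphi\psi\rangle$ is a sum of a bounded number of terms of the forms
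$$\mathcal V,\qquad\int(wl_b)(t')\mathcal V_{t'}\,dt',\qquad\int(\psi l_a)(t)\mathcal V_t\,dt,\qquad\iint(\psi l_a)(t)(wl_b)(t')\mathcal V_{t,t'}\,dt\,dt'.$$
Each statistic $\mathcal V$ here is free of $l$ and satisfies (17). For the first two forms, this uses $\mathbb E(\psi^2(Y)\mathbf 1(Y\le1)|X)\le L$.

The Cauchy-Schwarz inequality bounds the square of each integral, uniformly in $l$, by a constant times the integral of $\mathcal V^2$. Summing over the basis proves the bound for $U_2^l$. For $U_1^l$, only the first and third forms occur, and they involve centred sample means of variance $O(1/n)$. □

*Proof of Lemma 2.* Put $J_Q=\mathbb E\hat J_Q$. This function is decreasing on $\Theta$, with derivative bounded away from zero. For $x\in Q$, we have $|J_Q(\theta(x))|\lesssim h_0^\gamma+\epsilon_0$. Since $\hat\theta$ minimizes $|\hat J_Q|$,
$$\sup_Q|\hat\theta-\theta|\lesssim h_0^\gamma+\epsilon_0+\sup_\Theta|\hat J_Q-J_Q|.$$
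Use $\sup_\Theta|f|\lesssim\int_\Theta(|f|+|\dot f|)$, and apply Rosenthal's inequality at each $u$. As $nh_0^d\ge1$, the last supremum has $m$th moment $O((nh_0^d)^{-m/2})=O(h_0^{\gamma m})$. □

*Proof of Lemma 3.* By **(A2)**, the functions $p$ and $B$ are bounded and uniformly $s$-Hölder in $t\in[0,1]$, and $p\gtrsim1$. Moreover,
$$\mu_0(x,0)=\mathbb E\{\kappa_2(0)-\kappa_2(Y)|X=x\}+O(\Delta^{1/4}).$$
By **(C)**, $\partial_t\kappa_2$ has a fixed sign and is bounded away from zero. We also have $\mathbb E(Y|X)\ge1/L$, and $l\ge1/(2L)$ by (1). So $B(x,0)$ has a fixed sign and is bounded away from zero.

Changing $\mathcal T_k$ to $-\mathcal T_k$ if necessary, assume this sign is positive. For small $\varepsilon$, $\mathcal G_k$ is then multiplication by a function bounded below by some $c>0$ free of $\varepsilon$.

Assertion (i) follows from the Cauchy-Schwarz inequality and the bounds on the marginals of $\rho_k$.

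For (ii), let $\nu\in\mathcal S$. Put $\nu_1=\nu\mathbf 1(t\le\varepsilon)\in\mathcal S$ and $\tilde\nu(x)=\int w(t)\nu(x,t)\,dt$. Then $\varepsilon\|\tilde\nu\|^2\le\|\nu_1\|^2$ and $\mathcal J_k\nu=\mathcal J_k\nu_1$. Freezing $p$ and $B$ at time 0 gives
$$\langle\mathcal J_k\nu,\nu_1\rangle=\varepsilon\iint\rho_k(x,x')B(x,0)p(x',0)\tilde\nu(x)\tilde\nu(x')\,dx\,dx'+O(\varepsilon^s)\|\nu_1\|^2,$$
with a constant free of $\varepsilon$.

The function $\tilde\nu$ is a polynomial on each cube $Q$ of side $h$. By equivalence of norms on polynomials, for $x\sim_{\ell_k}x'$ in $Q$,
$$|\tilde\nu(x')-\tilde\nu(x)|\lesssim\frac{\ell_k}h\sup_Q|\tilde\nu|,\qquad\text{and}\qquad\sum_Qh^d\sup_Q\tilde\nu^2\lesssim\|\tilde\nu\|^2.$$
Replacing $\tilde\nu(x')$ by $\tilde\nu(x)$ thus costs $O(\ell_k/h)\|\nu_1\|^2$ and leaves a nonnegative integral. Hence
$$\langle\mathcal T_k\nu,\nu_1\rangle\ge\{c-O(\varepsilon^s+\ell_k/h)\}\|\nu_1\|^2.$$
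Fix $\varepsilon=2^{-k_1}$ small enough. By (10), we get $\|\nu_1\|\lesssim\|\mathcal T_k\nu\|$. It follows that
$$c\|\nu\|^2\le\langle\mathcal G_k\nu,\nu\rangle=\langle\mathcal T_k\nu,\nu\rangle-\langle\mathcal J_k\nu_1,\nu\rangle\lesssim\|\mathcal T_k\nu\|\,\|\nu\|,$$
which proves (ii).

For (iii), replace $p$ and $B$ by their averages in $t$ over the dyadic intervals of length $2^{-m}$. This changes $\mathcal T_k$ by $O(2^{-sm})$ in operator norm. The new $\mathcal G_k$ commutes with $P_m$. Since $w$ is constant on these intervals, the new $\mathcal J_k$ satisfies $P_m\mathcal J_k=\mathcal J_k=\mathcal J_kP_m$. As $\Pi$ also commutes with $P_m$, (iii) follows. □
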